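\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\title{How much shape regularity does local regression need?\\ An exact criterion for uniform rates, and sharp constants}
\author{Claude}
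\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sup-norm error of local averaging estimators of a Lipschitz regression function. Bettinger, Portier and Saumard proved that shape-regular cells from a VC class give the optimal rate under sub-Gaussian noise, and showed on an example that elongated cells can lose it. We replace these two statements by an equivalence, valid at every polynomial rate for every VC family of convex cells chosen without the responses. For a partition into cells of optimal diameter, the optimal rate holds if and only if $\sum_V n^{-K/\gamma(V)}\to0$ for some $K$, where $\gamma(V)$ is the shape-regularity factor of $V$, and the noise tail is $o(u^{-d-2}\log^{d+1}u)$. We then find the exact constant in front of the rate, through a formula in which the VC dimension does not appear. The upper bounds allow any response-dependent choice among the cells. As applications, we obtain the exact constant of nearest neighbors and the best constants of response-free local maps and trees. Finally, in dimension at least three, we build a response-dependent tree that attains the optimal rate although all its leaves are polynomially elongated.
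\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$, with regression function $g(x)=\EE[Y\mid X=x]$. A \emph{local averaging} estimator predicts $g(x)$ by the mean of the responses whose covariates fall in a cell $\cV(x)$ containing $x$. Histograms, moving windows, nearest neighbors and regression trees all have this form \cite{GKKW}. When $g$ is Lipschitz, the best sup-norm rate achievable from $n$ observations is \cite{Stone}
\[
r_n=\Big(\frac{\log n}{n}\Big)^{1/(d+2)}.
\]
Uniform bounds have mostly been proved one method at a time, for instance for kernels \cite{EM}, nearest neighbors \cite{Jiang} and leaf means of trees \cite{WW}.

Bettinger, Portier and Saumard \cite{BPS} gave a common explanation in terms of the ratio $\gamma(V)=\diam(V)^d/\lambda(V)$, where $\lambda$ is the volume. Cells for which this ratio is bounded are called \emph{shape-regular}. Their Theorem~12 states that, under sub-Gaussian noise, shape-regular cells of volume of order $r_n^d$ from a Vapnik--Chervonenkis (VC) class give the rate $r_n$, however they are selected. Their Proposition~5 shows that one deterministic elongated rectangle, placed at a corner of the cube, estimates a linear function at a slower rate. They summarize these results by saying that shape regularity is necessary and sufficient up to logarithmic factors. The notion has since been applied to purely random partitions \cite{BPS2} and to forests \cite{BP}. To our knowledge, the corner example remains the only converse.

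The constant in \cite{BPS} grows with the VC dimension. Exact constants are known in neighboring problems: the minimax sup-norm risk \cite{Korostelev,Donoho,Bertin}, the stochastic error of a given kernel estimator \cite{EM}, and scan statistics \cite{DS,ADH,KMW}. Those results do not give the worst-case error of a general system of cells. As for the noise, $d+2$ moments are known to suffice for spline and wavelet estimators \cite{CC}.

This leaves the following question: \emph{exactly which systems of cells attain a given uniform rate, under which noise, and with which constant?} We answer it for covariates with a density bounded above and below on the cube.

\begin{itemize}
\item[(i)] Theorem~\ref{th:iff} gives necessary and sufficient conditions for a VC family of convex cells to attain any prescribed polynomial rate. At the rate $r_n$ (Corollary~\ref{cor:iff}), boundedness of $\gamma$ is replaced by the summability condition $\sum_j n^{-K/\gamma(V_j)}\to0$, and sub-Gaussianity by a tail condition slightly weaker than $d+2$ moments. Both conditions are necessary, and no logarithmic gap remains.
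\item[(ii)] Theorem~\ref{th:exact} determines the worst-case error up to $o(r_n)$, without convexity. Corollary~\ref{cor:sr} is the resulting sharp form of \cite[Theorem~12]{BPS}.
\item[(iii)] We compute the constant of nearest neighbors. We show that balls of fixed radius are optimal among all local maps that ignore the responses, and that cubes are optimal among such axis-parallel trees. Proposition~\ref{prop:counter} shows that the necessity in (i) does not extend to an individual response-dependent tree.
\end{itemize}

Section~\ref{s:back} sets up the framework. Section~\ref{s:dev} states the finite-sample inequality behind our upper bounds. The main results, which are asymptotic, are in Section~\ref{s:sr}, and the applications are in Section~\ref{s:app}. Section~\ref{s:persp} lists open questions. Proofs are deferred to the Appendix.

\section{Mathematical background}\label{s:back}

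\subsection{Regression set-up}

The next two assumptions are in force throughout.
\begin{itemize}
\item[(D)] $Y_i=g(X_i)+\eps_i$ for $i=1,\dots,n$, where the $(X_i,\eps_i)$ are independent copies of a pair $(X,\eps)\in S_X\times\mathbb R$ whose law depends on neither $n$ nor $g$.
\item[(L)] $g$ belongs to the set $\cL$ of $L$-Lipschitz functions on $S_X$ for the Euclidean norm, where $L>0$.
\end{itemize}
From Section~\ref{s:sr} on, we use the design condition that \cite{BPS} uses for trees. It is stronger than the minimal mass condition of their Theorem~12.
\begin{itemize}
\item[(X)] $S_X=[0,1]^d$, and $X$ has a density $f$ with $0<b\le f\le M<\infty$.
\end{itemize}
Let $\psi(u)=\operatorname{ess\,sup}\PP(|\eps|>u\mid X)$. Each statement specifies which of the following noise conditions it needs.
\begin{description}
\item[\normalfont(E)] $\EE[e^{s\eps}\mid X]\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$.
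\item[\normalfont(EVAR)] $\EE[\eps\mid X]=0$ and $\EE[\eps^2\mid X]\le\sigma^2$.
\item[\normalfont(EIND)] $\eps$ is independent of $X$, centered, and has variance $\sigma^2$.
\item[\normalfont(ETAIL)] $\psi(u)=o\big(u^{-(d+2)}(\log u)^{d+1}\big)$ as $u\to\infty$.
\end{description}
Here $0<\sigma<\infty$. Condition (E) is that of \cite{BPS}, and it implies (EVAR) and (ETAIL). The latter already holds when $\EE[|\eps|^{d+2}\mid X]$ is bounded. Condition (EIND) serves only for lower bounds.

For a set $V$, let $N(V)=\sum_i\ind_V(X_i)$ and $\bar Y(V)=\sum_iY_i\ind_V(X_i)/N(V)$, with $0/0=0$. The empirical and geometric mean distances from $x$ to $V$ are
\[
\rho(x,V)=\frac1{N(V)}\sum_{i=1}^n\|X_i-x\|\ind_V(X_i),\qquad
\bar\rho(x,V)=\frac1{\lambda(V)}\int_V\|y-x\|\,dy .
\]
We write $B(x,s)$ for a closed ball and $\omega_d=\lambda(B(0,1))$. We let $\cQ$ be the partition of $[0,1]^d$ into cubes of side $1/\lceil1/r_n\rceil$. The abbreviation w.h.p.\ means ``with probability tending to one''.

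\subsection{Local maps and localizing families}

Following \cite{BPS}, a \emph{local map} assigns to each $x$ a Borel set $\cV(x)\subset S_X$ containing $x$, and defines the estimator $\hat g_\cV(x)=\bar Y(\cV(x))$. It may depend on the whole sample. Let $\cG$ be the $\sigma$-field generated by $X_1,\dots,X_n$ and by an auxiliary randomization, independent of the sample, whose law does not involve $g$. A $\cG$-measurable map is called \emph{response-free}. The next notion treats both kinds of maps at once.

\begin{definition}
A \emph{localizing family} is a $\cG$-measurable set $\cF=\cF_n$ of pairs $(x,V)$, with $x\in V\subset S_X$, in which every $x\in S_X$ occurs. The sets $V$ are its \emph{cells}, and its error is
\[
\Delta_g=\sup_{(x,V)\in\cF}|\bar Y(V)-g(x)|.
\]
A family or a map is \emph{VC} if its cells belong to a deterministic class $\cA$ of VC dimension at most $v$, where $v\ge1$ does not depend on $n$.
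\end{definition}

\begin{example}[response-free maps]
A response-free map is identified with the family $\{(x,\cV(x)):x\in S_X\}$, and then $\Delta_g=\|\hat g_\cV-g\|_\infty$. This covers histograms, purely random trees, median trees and nearest neighbors.
\end{example}

\begin{example}[constrained response-dependent maps]\label{ex:constraint}
Let $\cF$ consist of all pairs that satisfy given constraints, such as bounds on $\gamma(V)$ and $N(V)$. Then $\Delta_g$ is the largest error of a map that respects the constraints and is otherwise free to use the responses. This is the quantity controlled by \cite[Theorem~12]{BPS}.
\end{example}

\begin{definition}\label{def:rate}
A family \emph{attains the rate} $a_n$ if $\sup_{g\in\cL}\PP(\Delta_g>ca_n)\to0$ for some constant $c$. Its \emph{constant} $c(\cF)\in[0,\infty]$ is the infimum of such $c$ when $a_n=r_n$. For an arbitrary local map, the same terms refer to $\|\hat g_\cV-g\|_\infty$, and the constant is written $c(\cV)$.
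\end{definition}

We let $N_{\min}$ be the smallest value of $N(V)$ over the cells, and $N_i$ its smallest value over the cells that contain $X_i$. As usual, suprema over $\cF$ and selections from $\cF$ are assumed to be measurable.

\section{A localized deviation bound for local map estimators}\label{s:dev}

The variance term in \cite[Theorem~4]{BPS} comes from a union bound over up to $(n+1)^v$ subsets of the sample. We separate instead the cost of locating a cell in a window from the cost of choosing it within that window. No condition on the design is needed.

\begin{theorem}\label{th:dev}
Assume \textup{(E)}, and let $\cV$ be a VC local map. Let $W_1,W_2,\dots$ be $\cG$-measurable sets, with $\cG$-measurable weights $p_j>0$ such that $\sum_jp_j\le1$. Let $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $x$ and $j$ such that $V=\cV(x)$ satisfies $V\subset W_j$ and $N(V)\ge1$,
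\[
|\hat g_\cV(x)-g(x)|\le L\rho(x,V)+\frac{\sigma}{\sqrt{N(V)}}\left(\sqrt{2\log\frac1{\delta p_j}}+C\sqrt{v\log\frac{eN(W_j)}{N(V)}}\right),
\]
where $C$ is a universal constant.
\end{theorem}

The single window $S_X$ gives back the variance term of \cite{BPS}, up to a universal factor. When the windows are comparable in size to the cells, the VC dimension only enters a lower-order term. Inequalities of this kind are familiar for ratio-type empirical processes \cite{GK} and multiscale tests \cite{DS,KMW}, and the proof is a standard chaining argument. What matters below is the leading factor $\sqrt2$ and the freedom to choose the windows.

\section{Shape regularity}\label{s:sr}

\subsection{Leading example}

Take $d\ge2$, a uniform design and Gaussian noise. From each of $m$ cubes of $\cQ$, cut off a slice of relative thickness $1/\gamma_n$. A slice holds about $\log n/(\gamma_nr_n^2)$ points, so the largest noise average over the slices is roughly
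\[
\sigma r_n\sqrt{2\gamma_n\log m/\log n}.
\]
This suggests that elongated cells are harmless when $\gamma_n\log m=O(\log n)$. An exact criterion must therefore weigh the shape of the irregular cells against their number.

\subsection{A necessary and sufficient condition}

When cells overlap, near-duplicates should be counted only once. We use the selection rule from the covering lemma of C\'ordoba and Fefferman \cite{CF}.

\begin{definition}
A finite sequence $V_1,\dots,V_m$ of distinct cells is \emph{half-disjoint} if $N(V_j\setminus\bigcup_{k<j}V_k)\ge N(V_j)/2$ for every $j$.
\end{definition}

Below, $\sup\sum_j$ denotes a supremum over the half-disjoint sequences of cells of $\cF$. For a partition it is simply the sum over all cells.

\begin{theorem}\label{th:iff}
Assume \textup{(X)}. Let $\cF$ be a VC localizing family with convex cells, and let $0<a_n\le n^{-\alpha}$ for some $\alpha>0$ and all large $n$. Consider the property that, for some constant $K>0$,
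\begin{itemize}
\item[\textup{(a)}] w.h.p., every cell has diameter at most $Ka_n$;
\item[\textup{(b)}] $\sup\sum_j\exp\big(-Kna_n^2\lambda(V_j)\big)\to0$ in probability;
\item[\textup{(c)}] $\sum_{i=1}^n\psi(Ka_nN_i)\to0$ in probability.
\end{itemize}
Under \textup{(EIND)}, this property is necessary for $\cF$ to attain the rate $a_n$. It is sufficient under \textup{(EVAR)}, provided $\psi(u)=O(u^{-q})$ for some $q>2$.
\end{theorem}

The three conditions control the bias, the Gaussian fluctuations and single large errors, respectively. At the optimal rate, the third one separates from the geometry.

\begin{corollary}\label{cor:iff}
Assume \textup{(X)} and \textup{(EIND)}, and let $\cF$ be a VC localizing family with convex cells. Then $\cF$ attains the rate $r_n$ if and only if \textup{(ETAIL)} holds and there is a constant $K$ such that all cells have diameter at most $Kr_n$ w.h.p.\ and
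\begin{equation}\label{eq:vol}
\sup\sum_j n^{-K\lambda(V_j)/r_n^d}\to0\quad\text{in probability.}
\end{equation}
In that case, for some constant $K'$,
\begin{equation}\label{eq:gamma}
\sup\sum_j n^{-K'/\gamma(V_j)}\to0\quad\text{in probability.}
\end{equation}
If all diameters lie between two positive multiples of $r_n$, then \eqref{eq:gamma} may replace \eqref{eq:vol}. The ``if'' part holds with \textup{(EVAR)} in place of \textup{(EIND)}.
\end{corollary}

A half-disjoint sequence of cells that contain data has at most $n$ terms. Shape-regular cells of volume of order $r_n^d$ therefore satisfy \eqref{eq:vol}. Under (X), the rate of \cite[Theorem~12]{BPS} thus extends to all noise laws satisfying (EVAR) and (ETAIL), and the tail condition cannot be weakened.

Condition \eqref{eq:gamma} says how much shape regularity is necessary. It forces $\sup_V\gamma(V)=o_\PP(\log n)$, and it allows at most $n^{K'/t}$ disjoint cells with $\gamma(V)\ge t$. Hence, for each $\eta>0$, w.h.p.\ the cells with $\gamma(V)>K'/\eta$ cover a volume $O(n^\eta r_n^d)$. On the other hand, $\gamma$ need not be bounded. The leading example with $m=\lfloor n^{1/\gamma_n}\rfloor$ satisfies \eqref{eq:vol} for every $\gamma_n\to\infty$ with $\gamma_n=o(\log n)$.

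\subsection{The exact constant}

For $Q\in\cQ$ and $t>0$, define
\[
I_Q(t)=\inf_{(x,V)\in\cF,\ x\in Q}\frac{N(V)\big(tr_n-L\rho(x,V)\big)_+^2}{2\sigma^2},\qquad
\Sigma(t)=\sum_{Q\in\cQ}e^{-I_Q(t)},
\]
and let $t_n^*=\inf\{t>0:\Sigma(t)<1\}$. Given $L$ and $\sigma$, this number is computed from the cells and the covariates alone.

\begin{theorem}\label{th:exact}
Assume \textup{(X)}. Let $\cF$ be a localizing family whose cells have diameter at most $Kr_n$ w.h.p. Fix $t,\eta>0$.
\begin{itemize}
\item[\textup{(i)}] Assume \textup{(EVAR)} and \textup{(ETAIL)}. If $\cF$ is VC and $N_{\min}r_n^2/\log\log n\to\infty$ in probability, then
\[
\PP\Big(t_n^*<t,\ \sup_{g\in\cL}\Delta_g>(t+\eta)r_n\Big)\to0 .
\]
\item[\textup{(ii)}] Assume \textup{(EIND)}. If $N_{\min}r_n^2\to\infty$ in probability, there are deterministic sets $G_n\subset\cL$ of bounded cardinality such that
\[
\PP\Big(t_n^*>t,\ \max_{g\in G_n}\Delta_g<(t-\eta)r_n\Big)\to0 .
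\]
\end{itemize}
Under both sets of assumptions,
\[
c(\cF)=\inf\{t:\PP(t_n^*>t)\to0\}.
\]
If moreover $t_n^*$ is tight, then $\sup_{g\in\cL}\Delta_g=(t_n^*+o_\PP(1))\,r_n$.
\end{theorem}

Cells of volume of order $r_n^d$ have $N(V)r_n^2\asymp\log n$, so the conditions on $N_{\min}$ leave room for unbounded $\gamma$. Applied to Example~\ref{ex:constraint}, the theorem gives the next result. We write $f_{\min}=\inf f$ and $\mu_d=\int_{[0,1]^d}\|y\|\,dy$.

\begin{corollary}\label{cor:sr}
Assume \textup{(X)} with $f$ continuous, \textup{(EVAR)} and \textup{(ETAIL)}. Let $\cV$ be a VC local map, possibly response-dependent. Suppose that, for some positive constants $K,w,s$ and all $x$,
\[
\diam(\cV(x))\le Kr_n,\qquad\lambda(\cV(x))\ge wr_n^d,\qquad\bar\rho(x,\cV(x))\le sr_n .
\]
Then
\[
c(\cV)\le Ls+\sigma\sqrt{\frac{2d}{(d+2)wf_{\min}}}.
\]
Under \textup{(EIND)}, a grid of cubes of volume $(w+o(1))r_n^d$ has exactly this constant, with $s=\mu_dw^{1/d}$.
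\end{corollary}

For the same maps, and under (E), Theorem~7 of \cite{BPS} gives $LK+\sigma\sqrt{3v/(wf_{\min})}$. The diameter is now replaced by the mean distance, and the factor $3v$ by $2d/(d+2)<2$. In particular, letting the responses choose among such cells adds nothing, at first order, to the variance term of a fixed histogram.

\section{Applications}\label{s:app}

Let $F$ range over the closed faces of $[0,1]^d$, including the vertices and the cube itself. Write $j=j(F)$ for the dimension of $F$, and set
\[
f_F=\min_Ff,\qquad\kappa_j=\frac{2^{d-j}}{\omega_d}\Big(\frac d{d+1}\Big)^d .
\]
The number $\kappa_j$ is the value of $\bar\rho(x,V)^d/\lambda(V)$ when $V$ is the intersection of the cube with a small ball centered at a point $x$ inside a $j$-dimensional face.

\subsection{The constant of the nearest neighbor method}

The order of the uniform error of nearest neighbors is known \cite{Jiang,BPS}. Theorem~\ref{th:exact} gives its constant.

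\begin{corollary}\label{cor:knn}
Assume \textup{(X)} with $f$ continuous, \textup{(EIND)} and \textup{(ETAIL)}. The $k$-nearest neighbor map with $k=(w+o(1))nr_n^d$, $w>0$, satisfies
\[
c(\cV)=\max_F\left\{L\Big(\frac{\kappa_jw}{f_F}\Big)^{1/d}+\sigma\sqrt{\frac{2j}{(d+2)w}}\right\}.
\]
\end{corollary}

\subsection{The best response-free maps and trees}

Put $A_0=(d+2)^{d+1}\sigma^2L^d/(2d^d)$, and define
\[
c_{\rm ball}^{d+2}=A_0\max_F\frac{j\kappa_j}{f_F},\qquad c_{\rm cube}^{d+2}=A_0\frac{d\mu_d^d}{f_{\min}} .
\]

\begin{theorem}\label{th:best}
Assume \textup{(X)} with $f$ continuous, \textup{(EIND)} and \textup{(ETAIL)}.
\begin{itemize}
\item[\textup{(i)}] For every response-free local map, with arbitrary Borel cells, and every $t<c_{\rm ball}$,
\[
\sup_{g\in\cL}\PP(\|\hat g_\cV-g\|_\infty>tr_n)\to1 .
\]
The map $\cV(x)=B(x,Rr_n)\cap[0,1]^d$ with $R=(d+1)c_{\rm ball}/((d+2)L)$ has constant $c_{\rm ball}$.
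\item[\textup{(ii)}] Every response-free partition into axis-parallel rectangles has constant at least $c_{\rm cube}$. A grid of cubes of side $(h+o(1))r_n$, with $h=dc_{\rm cube}/((d+2)L\mu_d)$, has constant $c_{\rm cube}$.
\end{itemize}
\end{theorem}

Consider the uniform design. For $d=1$ we get $c_{\rm ball}^3=\frac98\sigma^2L$ and $c_{\rm cube}^3=\frac94\sigma^2L$. For comparison, the cube of Korostelev's minimax constant for equispaced Gaussian regression is $\sigma^2L$ \cite{Korostelev}. For $d=2$ we get $(c_{\rm cube}/c_{\rm ball})^4\approx4.14$. The best response-free axis-parallel tree then needs about four times as many observations as the best moving window to reach the same accuracy.

\subsection{An optimal tree with no shape-regular leaf}

For response-dependent maps, Corollary~\ref{cor:iff} identifies the constraints that guarantee the optimal rate whatever the selection rule. A particular rule can do without them, by using the responses to cancel the noise.

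\begin{proposition}\label{prop:counter}
Let $d\ge3$, and assume \textup{(X)} and \textup{(E)}. There are a constant $c>0$ and a response-dependent tree with hyperplane splits that attains the rate $r_n$, and whose leaves all satisfy $\gamma(V)\ge c/r_n$ w.h.p., uniformly in $g\in\cL$.
\end{proposition}

The leaves of this tree are convex and have $O(\log n)$ facets, so their VC dimension is polylogarithmic in $n$. For individual response-dependent trees, shape regularity is therefore not necessary, even up to logarithmic factors.

\section{Perspective}\label{s:persp}

Three questions are left open. First, Theorem~\ref{th:iff} uses convexity both to bound the diameters and to build the windows, and we have no comparable criterion for arbitrary VC cells. Second, the best constant of a response-free partition with arbitrary cells lies between $c_{\rm ball}$ and $c_{\rm cube}$, and finding it involves a tiling problem. Third, Proposition~\ref{prop:counter} uses oblique splits, and we do not know whether it holds for axis-parallel trees.

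\begin{thebibliography}{99}\small
\bibitem{ADH} E. Arias-Castro, D. Donoho and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{Bertin} K. Bertin. Asymptotically exact minimax estimation in sup-norm for anisotropic H\"older classes. \emph{Bernoulli} 10, 2004.
\bibitem{BP} J. Bettinger and F. Portier. A new look at forests: the double bootstrap random forest. arXiv:2612.09941, 2026.
\bibitem{BPS} J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.
\bibitem{BPS2} J. Bettinger, F. Portier and A. Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360, 2026.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
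\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CC} X. Chen and T. Christensen. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{J. Econometrics} 188, 2015.
\bibitem{CF} A. C\'ordoba and R. Fefferman. A geometric proof of the strong maximal theorem. \emph{Ann. of Math.} 102, 1975.
\bibitem{dA} A. de Acosta. A new proof of the Hartman--Wintner law of the iterated logarithm. \emph{Ann. Probab.} 11, 1983.
\bibitem{Donoho} D. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields} 99, 1994.
\bibitem{DS} L. D\"umbgen and V. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 2001.
\bibitem{EM} U. Einmahl and D. Mason. An empirical process approach to the uniform consistency of kernel-type function estimators. \emph{J. Theoret. Probab.} 13, 2000.
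\bibitem{FN} D. Fuk and S. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem{GK} E. Gin\'e and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.} 34, 2006.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{Jiang} H. Jiang. Non-asymptotic uniform rates of consistency for $k$-NN regression. \emph{AAAI}, 2019.
\bibitem{KMW} C. K\"onig, A. Munk and F. Werner. Multidimensional multiscale scanning in exponential families: limit theory and statistical consequences. \emph{Ann. Statist.} 48, 2020.
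\bibitem{Korostelev} A. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.} 38, 1993.
\bibitem{Stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{WW} S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.
\end{thebibliography}

\appendix

\section{Proof of the results stated in Sections \ref{s:dev} and \ref{s:sr}}

We write $\ell=\log n$, $r=r_n$ and $a=a_n$, so that $nr^{d+2}=\ell$. Let $S(V)=\sum_i\eps_i\ind_V(X_i)$, and define $S_\xi(V)$ likewise for other variables $\xi_i$. Given $\cG$, the $\eps_i$ are independent, and $\eps_i$ has its conditional law given $X_i$. Constants $C$ may change from line to line and never depend on $n$ or $g$. When $N(V)\ge1$,
\begin{equation}\label{eq:bv}
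|\bar Y(V)-g(x)|\le L\rho(x,V)+|S(V)|/N(V)\qquad\text{for all }g\in\cL .
\end{equation}
The lemmas used below are proved in Appendix~\ref{s:aux}.

\subsection*{Proof of Theorem \ref{th:dev}}

Apply Lemma~\ref{lem:chain} to each $W_j$, with $\xi_i=\eps_i$, $\tau=0$ and $z=\log(1/(\delta p_j))$. A union bound and \eqref{eq:bv} give the result. \qed

\subsection*{Proof of Theorem \ref{th:iff}}

Each condition becomes weaker as $K$ grows, so the three constants may be chosen separately. We may also replace (b) by
\begin{itemize}
\item[(b$'$)] $\sup\sum_j\exp(-Ka^2N(V_j))\to0$ in probability.
\end{itemize}
Indeed, a single cell is a half-disjoint sequence. Hence (b) implies $n\lambda(V)\ge n^{2\alpha}$ for all cells w.h.p., and (b$'$) implies
\begin{equation}\label{eq:nmin}
a^2N_{\min}\to\infty\text{ in probability,}\qquad\text{so that } N_{\min}\ge n^{2\alpha}\text{ w.h.p.}
\end{equation}
In either case Lemma~\ref{lem:design} gives $bn\lambda(V)/2\le N(V)\le2Mn\lambda(V)$ for all cells w.h.p.

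\paragraph{Necessity of (b$'$).}
Suppose that $\sup_g\PP(\Delta_g>ca)\to0$. Taking $g=1$ shows that $N_{\min}\ge1$ w.h.p. Taking $g=0$ shows that $\PP(\Delta_0\le ca\mid\cG)\to1$ in probability.

Condition on $\cG$, fix a half-disjoint sequence, and reveal the errors cell by cell. At step $j$, $S(V_j)$ is a known number plus a sum $S'$ of $N'\ge N(V_j)/2$ new errors. If $|S'|>2caN'$ and $S'$ has the sign of the known number, then $|S(V_j)|>caN(V_j)$. By Lemma~\ref{lem:md} with $\eta=1$, this has conditional probability at least $c_0\exp(-Ka^2N(V_j))$, where $K=4c^2/\sigma^2$. Therefore
\[
\PP(\Delta_0\le ca\mid\cG)\le\exp\Big(-c_0\sup\sum_je^{-Ka^2N(V_j)}\Big),
\]
which proves (b$'$).

\paragraph{Necessity of (c).}
For each $i$, choose a cell $V_i\ni X_i$ with $N(V_i)=N_i$, and set
\[
A_i=\{|\eps_i|>(c+1)aN_i\},\qquad A_i'=\{|S(V_i)-\eps_i|\le aN_i\}.
\]
On $A_i\cap A_i'$ we have $\Delta_0>ca$. By Chebyshev's inequality, Lemma~\ref{lem:events} applies given $\cG$ with $\beta=\sigma^2/(a^2N_{\min})=o_\PP(1)$. Fix $s>0$. On the event $\{\sum_i\psi((c+1)aN_i)\ge s\}$, the lemma yields $\PP(\Delta_0>ca\mid\cG)\ge1-e^{-s}-o_\PP(1)$. The probability of this event must therefore tend to zero.

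\paragraph{Necessity of (a).}
Let $c'=2+4c/L$, and fix an integer $J>24dc'M/b$. For $1\le k\le d$ and integers $0\le p<J$, set
\[
g_{k,p}(y)=L\dist\big(y_k,a(p+J\mathbb Z)\big),\qquad D_{k,p}=\{y:g_{k,p}(y)\le Lc'a\}.
\]
There are only $dJ$ such functions, so w.h.p.\ $\Delta_0$ and all the $\Delta_{g_{k,p}}$ are at most $ca$. The family and the errors do not depend on $g$. By subtraction, for every $(x,V)\in\cF$, the average of $g_{k,p}$ over the sample points of $V$ is at most $g_{k,p}(x)+2ca$.

Given $(x,V)$ and $k$, choose $p$ with $g_{k,p}(x)\le La$. Markov's inequality gives $N(V\cap D_{k,p})\ge N(V)/2$. Intersecting $\cA$ with a fixed set does not increase its VC dimension. Thus \eqref{eq:nmin} and Lemma~\ref{lem:design} give, w.h.p.\ and for all pairs at once,
\[
\lambda(V\cap D_{k,p})\ge\frac b{4M}\lambda(V)>0 .
\]
The set $D_{k,p}$ is a union of slabs of thickness $2c'a$, repeated with period $Ja$. Suppose that $V$ has width $w\ge Ja$ along coordinate $k$. Then it meets at most $3w/(Ja)$ slabs. By Lemma~\ref{lem:convex}(i), they hold a fraction at most $6dc'/J<b/(4M)$ of its volume, a contradiction. Hence $\diam(V)\le\sqrt dJa$.

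\paragraph{Sufficiency.}
By (a) and \eqref{eq:bv}, it is enough to show that w.h.p.\ $|S(V)|\le CaN(V)$ for all cells. By (c) and Lemma~\ref{lem:trunc}, we may replace $S$ by the truncated sum $S_\xi$, for which $\tau=1/(a\ell^3)$.

We work on a $\cG$-measurable event of probability tending to one. On it, the supremum in (b$'$) is at most $1$, $a^2N_{\min}\ge2$, and Lemma~\ref{lem:design}(i) holds for $\cA$, for intersections of two sets of $\cA$, and for ellipsoids.

Say that a cell has \emph{level} $k$ if $2^k\le N(V)<2^{k+1}$, and let $s_k=2^ka^2$. Every occupied level has $s_k\ge a^2N_{\min}/2\ge1$. In such a level, choose a half-disjoint sequence $V_1,\dots,V_m$ that cannot be extended. By (b$'$), $m\le e^{2Ks_k}$. Every cell $V$ of the level has more than half of its points in $\bigcup_jV_j$, so that
\[
N(V\cap V_j)\ge N(V)/(2m)\quad\text{for some }j .
\]
We now build windows $W_1,\dots,W_m$ such that $V\subset W_j$ for this $j$.

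If $m\le n^\alpha$, then $N(V\cap V_j)\ge n^\alpha/2$, and Lemma~\ref{lem:design} gives $\lambda(V\cap V_j)\ge\lambda(V)/(Cm)$. By Lemma~\ref{lem:convex}(ii), $V$ lies in an ellipsoid $W_j$ of volume at most $Cm^d\lambda(V_j)$ that depends only on $V_j$ and $m$. Thus $N(W_j)\le Cm^d2^k$. If $m>n^\alpha$, we take $W_j=S_X$, and then $N(W_j)\le n\le m^{1/\alpha}$. In both cases
\[
\log\big(eN(W_j)/N(V)\big)\le C(1+\log m)\le Cs_k .
\]

Apply Lemma~\ref{lem:chain} to each window of each occupied level, with $z=(2K+1)s_k$. The conditional probability that one of these bounds fails is at most $\sum_ke^{-s_k}$, summed over the occupied levels. By \eqref{eq:nmin}, this tends to zero in probability. When none fails, every cell of level $k$ satisfies
\[
\frac{|S_\xi(V)|}{N(V)}\le C\sqrt{\frac{s_k}{2^k}}+\frac{C\tau\ell(s_k+\ell)}{2^k}\le Ca+C\tau\ell^2a^2\le Ca .
\]
This completes the proof. \qed

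\subsection*{Proof of Corollary \ref{cor:iff}}

For $a=r$, condition (b) is \eqref{eq:vol}. Moreover, (ETAIL) implies $\psi(u)=O(u^{-5/2})$. It is thus enough to show that, under (a) and (b$'$), condition (c) is equivalent to (ETAIL).

By (a) and Lemma~\ref{lem:design}, $\max_iN_i\le C\ell/r^2$ w.h.p. So (c) gives $n\psi(u_n)\to0$ with $u_n=C\ell/r$. This implies (ETAIL), because $\psi$ is nonincreasing, $u_{n+1}/u_n\to1$ and $u_n^{d+2}/(\log u_n)^{d+1}\asymp n$.

Conversely, let $\theta=1/(6K)$, and take a maximal collection of pairwise disjoint cells with $N(V)\le\theta\ell/r^2$. By (b$'$), it has at most $n^{1/6}$ members w.h.p. Every other such cell meets one of them. All these cells are therefore covered by at most $n^{1/6}$ balls of radius $2Kr$, and Lemma~\ref{lem:tail} gives (c).

The assertions about \eqref{eq:gamma} follow from the identity $\lambda(V)/r^d=(\diam(V)/r)^d/\gamma(V)$. \qed

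\subsection*{Proof of Theorem \ref{th:exact}}

\paragraph{Part (i).}
We condition on $\cG$ and work on $\{t_n^*<t\}$, where $\Sigma(t)<1$. Every $I_Q(t)$ is then positive, so $L\rho(x,V)<tr$ for every pair of $\cF$.

Let $\theta=\sigma^2/(3t^2)$. If a pair has $x\in Q$ and $N(V)\le\theta\ell/r^2$, then $Q$ contributes at least $n^{-1/6}$ to $\Sigma(t)$. There are thus at most $n^{1/6}$ such cubes, and Lemma~\ref{lem:tail} applies. We then use Lemma~\ref{lem:trunc} with $a=r$ and with $\eta/(4J)$ as its constant $K$. Outside an event of vanishing probability,
\[
|S(V)-S_\xi(V)|\le\eta rN(V)/2\quad\text{for all cells.}
\]

Let $W_Q$ be the cube $Q$ enlarged by $Kr$ on every side. W.h.p.\ it contains every cell paired with a point of $Q$, and $N(W_Q)\le C\ell/r^2\le C\ell N_{\min}$. Apply Lemma~\ref{lem:chain} to $W_Q$ with $z=I_Q(t)+\log\ell$. The total failure probability is at most $\Sigma(t)/\ell\le1/\ell$. For a pair with $x\in Q$, we have $2\sigma^2I_Q(t)\le N(V)(tr-L\rho(x,V))^2$. Hence
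\[
\frac{|S_\xi(V)|}{N(V)}\le tr-L\rho(x,V)+C\sqrt{\frac{\log\ell}{N_{\min}}}+C\tau\ell^2r^2 .
\]
The last two terms are $o_\PP(r)$, and \eqref{eq:bv} concludes.

\paragraph{Part (ii).}
On $\{t_n^*>t\}$ we have $\Sigma(t)\ge1$. We can therefore choose pairs $(x_Q,V_Q)\in\cF$ with $x_Q\in Q$ and $\sum_Qp_Q\ge1/2$, where
\[
u_Q=\big(tr-L\rho(x_Q,V_Q)\big)_+,\qquad p_Q=\exp\big(-N(V_Q)u_Q^2/(2\sigma^2)\big).
\]
Let $H=4(K+1)r$, and fix an integer $J$ such that $\sqrt dH/J\le r\min\{1,\eta/(4L)\}$. The lattice $(H/J)\mathbb Z^d$ is the union of $J^d$ translates $Z$ of $H\mathbb Z^d$. Let $G_n$ consist of the $J^d$ functions $g_Z=L\dist(\cdot,Z)$.

Let $z_Q$ be a point of $(H/J)\mathbb Z^d$ closest to $x_Q$. A given point equals $z_Q$ for a bounded number of cubes. By the pigeonhole principle, there are a translate $Z$ and a set $\cQ'\subset\cQ$ such that the $z_Q$, $Q\in\cQ'$, are distinct points of $Z$ and $\sum_{Q\in\cQ'}p_Q\ge c_1$, for a constant $c_1>0$.

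W.h.p.\ $V_Q\subset B(z_Q,H/4)$ for all $Q$. The cells $V_Q$, $Q\in\cQ'$, are then disjoint, and $g_Z=L\|\cdot-z_Q\|$ on $V_Q$. When $g=g_Z$, it follows that
\[
\bar Y(V_Q)-g(x_Q)\ge L\rho(x_Q,V_Q)-\eta r/2+S(V_Q)/N(V_Q).
\]
It remains to show that one of the events $A_Q=\{S(V_Q)/N(V_Q)\ge u_Q-\eta r/2\}$, $Q\in\cQ'$, occurs. They are independent given $\cG$.

If $u_Q\le\eta r/4$ for some $Q\in\cQ'$, Chebyshev's inequality gives $\PP(A_Q^c\mid\cG)\le16\sigma^2/(\eta^2r^2N_{\min})=o_\PP(1)$. Otherwise, for each $Q\in\cQ'$, the number $u=u_Q-\eta r/4$ lies in $(0,tr]$ and satisfies $(1+\eta/(2t))u^2\le u_Q^2-\eta^2r^2/16$. Lemma~\ref{lem:md} then gives
\[
\sum_{Q\in\cQ'}\PP(A_Q\mid\cG)\ge c_0c_1\exp\big(\eta^2r^2N_{\min}/(32\sigma^2)\big),
\]
which tends to infinity in probability. This proves (ii).

The formula for $c(\cF)$ follows from (i) and (ii), since $|G_n|$ is bounded. The last assertion follows by applying (i) and (ii) on a finite grid of values of $t$. \qed

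\subsection*{Proof of Corollary \ref{cor:sr}}

Let $\cF$ be the deterministic family of all pairs with $V\in\cA$ that satisfy the three constraints. By Lemma~\ref{lem:design}(ii), uniformly over $\cF$,
\[
N(V)\ge(wf_{\min}-o_\PP(1))\ell/r^2,\qquad\rho(x,V)\le(s+o_\PP(1))r .
\]
Since $|\cQ|=n^{d/(d+2)+o(1)}$, we get $\Sigma(t)\to0$ in probability whenever $wf_{\min}(t-Ls)_+^2/(2\sigma^2)>d/(d+2)$. Theorem~\ref{th:exact}(i) gives the bound.

For a cube $V$, the convex function $\bar\rho(\cdot,V)$ is largest at the vertices, where it equals $\mu_d\lambda(V)^{1/d}$. This gives the upper bound for the grid. For the lower bound, consider points next to the vertices of the grid in a fixed ball on which $f\le f_{\min}+\eta$. They meet at least a constant multiple of $r^{-d}$ cubes of $\cQ$. If $t$ is below the stated constant and $\eta$ is small, then $\Sigma(t)\to\infty$ in probability, and Theorem~\ref{th:exact}(ii) applies. \qed

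\section{Proof of the results stated in Section \ref{s:app}}

We begin with some facts about $V=B(x,s)\cap[0,1]^d$, where $s\le Kr$ and $n$ is large. Let $F(x)$ be the face obtained by fixing at $0$ or $1$ each coordinate of $x$ that lies within $Kr$ of that value. If $F(x)=F$ has dimension $j$, then $f(x)\ge f_F-o(1)$, and
\begin{equation}\label{eq:ball}
\lambda(V)\ge2^{j-d}\omega_ds^d,\qquad\bar\rho(x,V)\le\frac{ds}{d+1},\qquad\text{so that}\quad\bar\rho(x,V)^d\le\kappa_j\lambda(V).
\end{equation}
The first inequality holds because $V$ contains the part of the ball that points inward in the $d-j$ fixed coordinates. The second holds because, by convexity, the fraction of the sphere of radius $u$ around $x$ that lies in the cube is nonincreasing in $u$. All three are equalities when $x\in F(x)$. Finally, the set $\{x:F(x)=F\}$ meets $O(r^{-j})$ cubes of $\cQ$.

\subsection*{Proof of Corollary \ref{cor:knn}}

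Almost surely no $d+2$ covariates lie on a sphere, so every cell has between $k$ and $k+d$ points. By Lemma~\ref{lem:design}, all radii are at most $Kr$ w.h.p.\ for some $K$, and $\lambda(\cV(x))=(w+o_\PP(1))r^d/f(x)$ uniformly in $x$. Let $s_F=(\kappa_jw/f_F)^{1/d}$. By \eqref{eq:ball}, $\rho(x,\cV(x))\le(s_F+o_\PP(1))r$ when $F(x)=F$. Hence
\[
\Sigma(t)\le\sum_Fn^{j/(d+2)-w(t-Ls_F)_+^2/(2\sigma^2)+o_\PP(1)},
\]
which tends to zero when $t$ exceeds the stated maximum.

Now let $t$ be smaller than the term of some face $F$. If $j=0$, then w.h.p.\ $I_Q(t)=0$ for the cube containing that vertex, so $\Sigma(t)\ge1$. If $j\ge1$, take a small fixed ball of $F$, away from its relative boundary, on which $f\le f_F+\eta$. It meets at least a constant multiple of $r^{-j}$ cubes, and equality holds in \eqref{eq:ball} at its points. For small $\eta$, this gives $\Sigma(t)\to\infty$ in probability. Theorem~\ref{th:exact} concludes. \qed

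\subsection*{Proof of Theorem \ref{th:best}}

For positive $\phi$, $\kappa$ and $t$, differentiation gives
\begin{equation}\label{eq:opt}
\max_{s\ge0}\ \frac{\phi s^d}{\kappa}\cdot\frac{(t-Ls)_+^2}{2\sigma^2}=\frac{\phi\,t^{d+2}}{(d+2)\kappa A_0},\qquad\text{attained at } Ls=\frac{dt}{d+2}.
\end{equation}

\paragraph{Upper bounds.}
For the balls, let $s=dR/(d+1)$, so that $Ls=dc_{\rm ball}/(d+2)$. When $F(x)=F$, \eqref{eq:ball} and Lemma~\ref{lem:design} give
\[
\rho(x,\cV(x))\le(s+o_\PP(1))r,\qquad N(\cV(x))\ge\big(f_Fs^d/\kappa_j-o_\PP(1)\big)\ell/r^2 .
\]
By \eqref{eq:opt}, the exponent $f_Fs^d(t-Ls)^2/(2\sigma^2\kappa_j)$ is at least $j/(d+2)$ at $t=c_{\rm ball}$, and it is strictly larger for $t>c_{\rm ball}$. For such $t$, $\Sigma(t)\to0$ in probability, and Theorem~\ref{th:exact}(i) applies. For the cubes, use Corollary~\ref{cor:sr} and \eqref{eq:opt} with $\kappa=\mu_d^d$ and $\phi=f_{\min}$.

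\paragraph{Lower bound in (ii).}
We may assume that $c(\cV)<\infty$. By Theorem~\ref{th:iff} and \eqref{eq:nmin}, the hypotheses of Theorem~\ref{th:exact}(ii) then hold.

Let $V$ be a rectangle with sides $h_1,\dots,h_d$, and let $x$ be a vertex. Then $\bar\rho(x,V)=\int_{[0,1]^d}(\sum_kh_k^2y_k^2)^{1/2}dy$ is a convex symmetric function of $(\log h_k)_k$. Averaging over permutations gives $\bar\rho(x,V)\ge\mu_d\lambda(V)^{1/d}$.

A fixed ball on which $f\le f_{\min}+\eta$ contains w.h.p.\ at least a constant multiple of $r^{-d}$ cells at mutual distances larger than $\sqrt dr$. In each of them, take a point within $r/\ell$ of a vertex. These points lie in distinct cubes $Q$. By Lemma~\ref{lem:design}(ii) and \eqref{eq:opt}, these cubes satisfy
\[
I_Q(t)\le(1+o_\PP(1))\frac{(f_{\min}+\eta)t^{d+2}}{(d+2)\mu_d^dA_0}\,\ell .
\]
For $t<c_{\rm cube}$ and small $\eta$, it follows that $\Sigma(t)\to\infty$ in probability. Hence $c(\cV)\ge c_{\rm cube}$.

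\paragraph{Lower bound in (i).}
The cells may now be large and overlap arbitrarily, so we give a direct argument. Fix $0<t<t'<c_{\rm ball}$, and let $\eta=t'-t$. Choose a face $F$ of dimension $j\ge1$, a point $x^*$ in its relative interior and a number $\phi>f(x^*)$ such that
\begin{equation}\label{eq:gap}
t'^{\,d+2}<A_0j\kappa_j/\phi .
\end{equation}
Let $H=r\ell$. Take a small neighborhood of $x^*$ on which $\sup f<\phi$ and which meets only the facets containing $F$. Place in it $m\asymp H^{-j}$ disjoint balls $B_k=B(x_k,H)$ with $x_k\in F$. Let $\zeta_1,\dots,\zeta_m$ be independent Bernoulli variables of mean $\ell^{-2}$, independent of $\cG$ and of the errors, and set
\[
g=1-L\sum_k\zeta_k\big(H-\|\cdot-x_k\|\big)_+\in\cL .
\]
It suffices to prove that, for this random $g$, the error exceeds $tr$ w.h.p.

Condition on $\cG$. Write $V_k=\cV(x_k)$ and $n_k=N(V_k)$. If some $n_k$ is zero, the error is at least $1-LH$. Otherwise, let $\rho_k$ be the average of $\min(\|X_i-x_k\|,H)$ over the sample points of $V_k$. Then
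\[
\hat g_\cV(x_k)-g(x_k)=S(V_k)/n_k+L\zeta_k\rho_k-R_k ,
\]
where $R_k\ge0$ is a function of $(\zeta_{k'})_{k'\ne k}$ with mean at most $LH\ell^{-2}$. In particular, $\PP(R_k>\eta r\mid\cG)\le L/(\eta\ell)$. We distinguish two cases.

\emph{Case 1: $L\rho_k>2t'r$ for at least half of the indices.} Condition on the errors as well. For each of these indices, at least one of the two values of $\zeta_k$ realizes the event $A_k=\{|S(V_k)/n_k+L\zeta_k\rho_k|>t'r\}$. These events are independent, and their probabilities sum to at least $m\ell^{-2}/2\to\infty$. Lemma~\ref{lem:events}, with $A_k'=\{R_k\le\eta r\}$, shows that the error exceeds $tr$ w.h.p.

\emph{Case 2: $L\rho_k\le2t'r$ for at least half of the indices.} We keep only these indices. Markov's inequality gives $N(V_k\setminus B_k)\le n_k\rho_k/H\le Cn_k/\ell$. Let $\nu=2^{j-d}\omega_d\phi n$. By Lemma~\ref{lem:design}, we may assume that $N(B(x_k,s))\le\nu s^d+C\ell$ for all $k$ and all $s\le H$. With $s_k=\min\{H,(n_k/\nu)^{1/d}\}$, we get
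\[
\rho_k\ge\int_0^{s_k}\Big(1-\frac{\nu s^d+C\ell}{n_k}\Big)ds\ge s_k\Big(\frac d{d+1}-\frac{C\ell}{n_k}\Big).
\]
Since $\rho_k=o(H)$, either $n_k\le\ell^2$ or $n_k\le(1+o(1))n\phi\rho_k^d/\kappa_j$. Let $u_k=(t'r-L\rho_k)_+$. By \eqref{eq:opt} and \eqref{eq:gap}, there is a constant $0<\chi<j/(d+2)$ such that $n_ku_k^2/(2\sigma^2)\le\chi\ell$ for large $n$. Define
\begin{align*}
A_k&=\big\{\zeta_k=1,\ S(V_k\cap B_k)>n_ku_k+\sqrt{n_k}\,\ell^{-1/4}\big\},\\
A_k'&=\big\{R_k\le\eta r,\ S(V_k\setminus B_k)\ge-\sqrt{n_k}\,\ell^{-1/4}\big\}.
\end{align*}
On $A_k\cap A_k'$, the error at $x_k$ exceeds $tr$. The $A_k$ are independent because the balls are disjoint. Each $A_k'$ is independent of $A_k$, and fails with probability at most $C\ell^{-1/2}$ by Chebyshev's inequality. The threshold in $A_k$, divided by $N(V_k\cap B_k)=(1-o(1))n_k$, tends to zero uniformly in $k$. Lemma~\ref{lem:md} thus gives $\PP(A_k\mid\cG)\ge n^{-\chi-o(1)}$. As $m=n^{j/(d+2)-o(1)}$, the sum of these probabilities diverges, and Lemma~\ref{lem:events} concludes. \qed

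\subsection*{Proof of Proposition \ref{prop:counter}}

Start from the grid $\cQ$, which is a tree partition and attains the rate $r$ by Corollary~\ref{cor:sr}. Within one of its cubes, two responses differ by at most $\Omega=L\sqrt dr+2\max_i|\eps_i|$. Under (E), $\Omega\le C\sqrt\ell$ w.h.p.

We split every cell $V$ with $N=N(V)>\ell/r$ by the rotating-line argument of the planar ham-sandwich theorem. Let $\theta$ be a unit vector in the plane of the first two coordinates for which the projections $\langle\theta,X_i\rangle$ are distinct. Let $D(\theta)$ be the sum of $Y_i-\bar Y(V)$ over the $\lfloor N/2\rfloor$ points of $V$ with the largest projections. The groups selected by $\theta$ and $-\theta$ are disjoint and omit at most one point, so $|D(\theta)+D(-\theta)|\le\Omega$.

Almost surely, no three covariates have collinear projections on that plane. As $\theta$ rotates, the selected group therefore changes by one exchange at a time, and $D$ jumps by at most $\Omega$. It follows that $|D(\theta)|\le\Omega$ for some $\theta$. Cut $V$ by a hyperplane orthogonal to this $\theta$ that separates the group from the other points. The mean of each child differs from $\bar Y(V)$ by at most $3\Omega/N$.

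Along a branch the counts decrease geometrically, and every cell that is split has more than $\ell/r$ points. Each leaf mean is thus within $C\Omega r/\ell=o_\PP(r)$ of the mean of its initial cube, uniformly in $g$. So the tree attains the rate $r$.

Each leaf is an intersection of at most $C\ell$ half-spaces. The shattering coefficient of this class on $2n$ points is at most $(2n+1)^{C\ell}$. By \eqref{eq:vc} below, w.h.p.\ every leaf satisfies $nb\lambda(V)\le2N(V)+C\ell^2\le C\ell/r$, that is, $\lambda(V)\le Cr^{d+1}$. The third coordinate is never cut after the initial grid, so $\diam(V)\ge r/2$. Hence $\gamma(V)\ge c/r$. \qed

\section{Auxiliary results and technical lemmas}\label{s:aux}

\begin{lemma}\label{lem:chain}
Let $\tau\ge0$. Suppose that, given $\cG$, the variables $\xi_1,\dots,\xi_n$ are independent and satisfy
\[
\log\EE[e^{s\xi_i}\mid\cG]\le\frac{s^2\sigma^2}{2(1-\tau|s|)}\qquad\text{whenever }\tau|s|<1.
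\]
Let $\cA$ have VC dimension at most $v$, and let the set $W$ and the number $z>0$ be $\cG$-measurable. With conditional probability at least $1-e^{-z}$, every $V\in\cA$ with $V\subset W$ and $N(V)\ge1$ satisfies
\[
|S_\xi(V)|\le\sigma\sqrt{N(V)}\left(\sqrt{2z}+C\sqrt{v\log\frac{eN(W)}{N(V)}}\right)+C\tau\log(2n)\big(z+v\log(2n)\big),
\]
where $C$ is universal.
\end{lemma}

\begin{proof}
Condition on $\cG$, let $m=N(W)\ge1$, and identify sets with their traces on the sample. For $j\ge0$, let $\mathcal N_j$ be a maximal subset of $\{V\in\cA:V\subset W\}$ whose distinct elements satisfy $N(V\triangle V')>2^{-j}m$. Haussler's packing bound \cite{Haussler} gives $|\mathcal N_j|\le e(v+1)(2e2^j)^v\le e^{4v(j+1)}$. Choose $\pi_jV\in\mathcal N_j$ with $N(V\triangle\pi_jV)\le2^{-j}m$. Then $\pi_jV=V$ as soon as $2^j>m$.

By Bernstein's inequality \cite[Section~2.4]{BLM}, a signed sum of $N$ of the $\xi_i$ exceeds $\sigma\sqrt{2Ny}+\tau y$ with probability at most $e^{-y}$. Let $z_j=z+15v(j+1)$. Outside an event of probability at most $\sum_j4e^{12v(j+1)-z_j}\le e^{-z}$, we have for all $j$, $U\in\mathcal N_j$ and $U'\in\mathcal N_{j+1}$,
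\[
|S_\xi(U)|\le\sigma\sqrt{2N(U)z_j}+\tau z_j,\qquad|S_\xi(U)-S_\xi(U')|\le\sigma\sqrt{2N(U\triangle U')z_j}+\tau z_j .
\]

Fix $V$, and write $N=N(V)$, $\eta=v/(z+v)$ and $h^2=v\log(em/N)$. Let $k$ be the smallest integer with $2^{-k}m\le\eta N$. Then $k\ge1$ and $2^k\le2m/(\eta N)$. Since $\log(1+z/v)\le\sqrt{z/v}$, we get $z_k\le z+Ch^2+C\sqrt{vz}$. Consequently,
\[
\sqrt{z_k}\le\sqrt z+Ch,\qquad\sqrt{\eta z_k}\le Ch .
\]
Decompose $S_\xi(V)=S_\xi(\pi_kV)+\sum_{j\ge k}\big(S_\xi(\pi_{j+1}V)-S_\xi(\pi_jV)\big)$. We have $N(\pi_kV)\le(1+\eta)N$ and $z_j\le(j-k+1)z_k$. The square-root terms therefore add up to at most
\[
\sigma\sqrt{2(1+\eta)Nz_k}+\sum_{j\ge k}2\sigma\sqrt{2^{-j}mz_j}\le\sigma\sqrt{2Nz_k}+C\sigma\sqrt{\eta Nz_k}\le\sigma\sqrt N\big(\sqrt{2z}+Ch\big).
\]
At most $C\log(2n)$ terms of the decomposition are nonzero, and each of them has $z_j\le C(z+v\log(2n))$. This bounds the terms in $\tau$.
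\end{proof}

We use the relative VC inequalities \cite[Theorem~5.1]{BBL}. If $\mathbb S_\cA$ is the shattering coefficient of $\cA$ and $P^X$ is the law of $X$, then with probability at least $1-2\delta$, for all $A\in\cA$,
\begin{equation}\label{eq:vc}
|N(A)-nP^X(A)|\le2\sqrt{\max\{N(A),nP^X(A)\}\log\big(4\mathbb S_\cA(2n)/\delta\big)} .
\end{equation}
Balls, rectangles and ellipsoids form VC classes, and so do the intersections and differences of sets from two VC classes.

\begin{lemma}\label{lem:design}
Assume \textup{(X)}, and let $\cA=\cA_n$ be deterministic classes of bounded VC dimension.
\begin{itemize}
\item[\textup{(i)}] For each $\eta>0$ there is $C$ such that w.h.p.\ $|N(A)-nP^X(A)|\le\eta nP^X(A)+C\ell$ for all $A\in\cA$.
\item[\textup{(ii)}] Suppose that $f$ is continuous. Consider the pairs with $x\in V\in\cA$, $V\subset S_X$, $\diam(V)\le Kr$ and $\max\{N(V),n\lambda(V)\}\ge r^{-2}$. Uniformly over these pairs,
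\[
N(V)=(1+o_\PP(1))nf(x)\lambda(V),\qquad\rho(x,V)=\bar\rho(x,V)+o_\PP(r).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i), use \eqref{eq:vc} with $\delta=1/n$, Sauer's bound $\mathbb S_\cA(2n)\le(2n+1)^v$, and $2\sqrt{yz}\le\eta'y+z/\eta'$ with $\eta'$ small. For (ii), apply (i), with $\eta$ arbitrarily small, to the sets $V$ and $V\setminus B(x,s)$. Then use the uniform continuity of $f$, the relation $\ell=o(r^{-2})$, and the identity $\rho(x,V)=\int_0^{Kr}N(V\setminus B(x,s))\,ds/N(V)$.
\end{proof}

The next truncation is in the spirit of the Fuk--Nagaev inequalities \cite{FN}.

\begin{lemma}\label{lem:trunc}
Assume \textup{(EVAR)} and $\psi(u)=O(u^{-q})$ with $q>2$. Let $\cF$ be VC and $0<a\le n^{-\alpha}$. Put $\tau=1/(a\ell^3)$ and
\[
\xi_i=\eps_i\ind_{|\eps_i|\le\tau}-\EE[\eps_i\ind_{|\eps_i|\le\tau}\mid X_i].
\]
These variables satisfy the hypothesis of Lemma~\ref{lem:chain}. Moreover, there is $J=J(v,\alpha,q)$ such that, for every fixed $K>0$,
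\[
\PP\big(|S(V)-S_\xi(V)|>2JKaN(V)\text{ for some cell }V\mid\cG\big)\le\sum_i\psi(KaN_i)+o(1),
\]
where the term $o(1)$ is deterministic.
\end{lemma}

\begin{proof}
The $\xi_i$ are conditionally centered, bounded by $2\tau$, and have conditional variance at most $\sigma^2$. The first claim is then Bernstein's bound on the moment generating function.

Let $\beta=\alpha(q-2)/2$. For large $n$, $\EE[|\eps|\ind_{|\eps|>\tau}\mid X]\le C\tau^{1-q}\le an^{-\beta}$. Outside an event of conditional probability at most $\sum_i\psi(KaN_i)$, we have $|\eps_i|\le KaN_i$ for all $i$. Every cell then satisfies
\[
|S(V)-S_\xi(V)|\le an^{-\beta}N(V)+\sum_{i:X_i\in V}|\eps_i|\ind_{\tau<|\eps_i|\le KaN(V)} .
\]
Divided by $KaN(V)$, the last sum is a sum of conditionally independent variables in $[0,1]$, with total mean at most $n^{-\beta}/K$. By Chernoff's bound, it exceeds $J$ with probability at most $(en^{-\beta}/(KJ))^J$. The cells have at most $(n+1)^v$ traces on the sample, so any $J>v/\beta$ works.
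\end{proof}

\begin{lemma}\label{lem:tail}
Assume \textup{(X)} and \textup{(ETAIL)}, and fix $K,K',\theta>0$. There is a deterministic sequence $\eta_n\to0$ such that the following holds w.h.p. If $N_{\min}\ge r^{-2}$, and the cells with $N(V)\le\theta\ell/r^2$ are covered by at most $n^{1/6}$ balls of radius $K'r$, then $\sum_i\psi(KrN_i)\le\eta_n$.
\end{lemma}

\begin{proof}
The indices with $N_i>\theta\ell/r^2$ contribute at most $n\psi(K\theta\ell/r)=o(nr^{d+2}/\ell)=o(1)$. By Lemma~\ref{lem:design}, w.h.p.\ every ball of radius $K'r$ holds at most $C\ell/r^2\le C\ell n^{2/3}$ points. There are thus at most $C\ell n^{5/6}$ other indices, and each contributes at most $\psi(K/r)\le C\ell^{d+2}/n$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $V$ and $V_0$ denote bounded convex sets of positive volume.
\begin{itemize}
\item[\textup{(i)}] If $V$ has width $w$ in some direction, a slab of thickness $s$ orthogonal to that direction contains a fraction at most $ds/w$ of the volume of $V$.
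\item[\textup{(ii)}] For each $V_0$ and $\theta\in(0,1]$, there is an ellipsoid of volume at most $(3d^2/\theta)^d\lambda(V_0)$ that contains every $V$ with $\lambda(V\cap V_0)\ge\theta\lambda(V)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), consider a section of $V$ orthogonal to the direction, with $(d-1)$-dimensional volume $A$. The two cones that join it to the extreme points of the closure of $V$ in that direction give $\lambda(V)\ge Aw/d$. Integrate this bound on $A$ over the slab.

For (ii), John's theorem places $V_0$ in an ellipsoid of volume at most $d^d\lambda(V_0)$. After an affine map, this ellipsoid is the unit ball. By (i), every width of $V$ is then at most $2d/\theta$. Since $V$ meets the unit ball, $V\subset B(0,3d/\theta)$.
\end{proof}

The following moderate deviation bound is classical. We give the blocking proof, as in \cite{dA}, because we need it for every sample size.

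\begin{lemma}\label{lem:md}
Assume \textup{(EIND)}, and let $S_N=\eps_1+\dots+\eps_N$. For each $\eta>0$ there are $c_0,u_0>0$ such that, for all $N\ge1$, all $u\in(0,u_0]$ and both signs,
\[
\PP(\pm S_N>Nu)\ge c_0\exp\big(-(1+\eta)Nu^2/(2\sigma^2)\big).
\]
\end{lemma}

\begin{proof}
The two signs are treated alike. Let $\kappa=\sqrt{1+\eta}$. Fix $y$ so large that the standard normal tail at $y$ exceeds $p=e^{-\kappa y^2/2}$. By the central limit theorem, there is $m_0$ such that $\PP(S_m>y\sigma\sqrt m)\ge p$ for all $m\ge m_0$.

Let $m^*=\lfloor y^2\sigma^2/u^2\rfloor$. If $u_0$ is small, then $m^*\ge2m_0$ and $1/m^*\le\kappa u^2/(y\sigma)^2$. For $N\ge m_0$, divide the terms into $\lceil N/m^*\rceil$ blocks with sizes in $[m_0,m^*]$. A block of size $m$ satisfies $y\sigma\sqrt m\ge mu$. Hence
\[
\PP(S_N>Nu)\ge p^{1+N/m^*}\ge p\,e^{-\kappa^2Nu^2/(2\sigma^2)} .
\]
For $N<m_0$, the probability is at least $\PP(\eps>u_0)^{m_0}$, which is positive when $u_0$ is small.
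\end{proof}

\begin{lemma}\label{lem:events}
Let $A_1,\dots,A_m$ be independent events with $\sum_k\PP(A_k)\ge s>0$. For each $k$, let $A_k'$ be an event independent of $A_k$ with $\PP(A_k')\ge1-\beta$. Then
\[
\PP\Big(\bigcup_k(A_k\cap A_k')\Big)\ge1-e^{-s}-(s+1)\beta .
\]
In particular, this probability tends to one if $\sum_k\PP(A_k)\to\infty$ and $\beta\to0$.
\end{lemma}

\begin{proof}
Discard indices until $s\le\sum_k\PP(A_k)\le s+1$. Then $\PP(\bigcup_kA_k)\ge1-e^{-s}$, while $\sum_k\PP(A_k\setminus A_k')\le(s+1)\beta$. For the last claim, pass to the limit with $s$ fixed, and then let $s\to\infty$.
\end{proof}

\end{document}
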